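# MINIMAX AND ADAPTIVE ESTIMATION OF THE INTENSITY OF A RECURRENT EVENT PROCESS WITH AN UNBOUNDED NUMBER OF EVENTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the estimation of the intensity of a censored recurrent event process. The oracle inequalities of Bouaziz, Comte and Guilloux (2013) require a deterministic bound on the number of events per subject. We assume only a moment of order $q>1$, with arbitrary dependence between events, and determine the minimax MSE and MISE over Hölder classes. For $q\ge2$ and smoothness $\beta$, the pointwise rate is $n^{-2\beta/(2\beta+q/(q-1))}$, while the integrated rate is the classical one. We prove a pointwise oracle inequality and show that the resulting adaptive rates are optimal, logarithm included. For $q>2$, a fully data-driven global bandwidth satisfies an oracle inequality with leading constant one.

*Key words and phrases:* Adaptive estimation, censoring, heavy tails, minimax rate, oracle inequality, recurrent event process.

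## 1. Introduction

Seizures, hospital admissions and insurance claims can affect the same subject many times. They often come in bursts, and a few subjects may account for much of the total. The intensity, or rate function, is the derivative of the expected number of events. It describes such data without a model for the dependence between recurrences (Cook and Lawless (2007)).

Nonparametric inference on the expected number of events was developed by Lawless and Nadeau (1995) and, with a terminal event, by Ghosh and Lin (2000). Chiang, Wang and Huang (2005) studied kernel estimators of its derivative. The work closest to ours is Bouaziz, Comte and Guilloux (2013), hereafter BCG, who selected the bandwidth by the method of Goldenshluger and Lepski (2011) and proved pointwise and integrated oracle inequalities. They assume that no subject has more than $c_\tau$ events, which excludes even Poisson processes. Their penalties contain unknown quantities, their leading constants are large, and the optimality of their pointwise rate is left as a conjecture.

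Later adaptive results concern hazard rates (Guilloux, Lemler and Taupin (2016), Breuil and Kaakaï (2025)) and Poisson intensities (Kroll (2016)). Leading constants close to one were obtained for densities by Lacour, Massart and Rivoirard (2017), and asymptotically for random measures of bounded mass by Chazal and Divol (2018). To our knowledge, no minimax or oracle result for this problem allows both unbounded counts and arbitrary clustering.

In this paper, we replace the bound $c_\tau$ by a moment of order $q>1$. We obtain three groups of results.

1. We find the minimax rates for both risks and every $q$, with a logarithmic gap for the MISE at one exceptional value (Theorem 1). The pointwise rate of BCG is unattainable for every finite $q$. Their integrated rate is attainable if and only if $q\ge2$.
2. We prove a pointwise oracle inequality with an observable penalty (Theorem 2). It contains the bound of BCG, with a smaller remainder. It adapts to both the smoothness and $q$, at a price that we show to be necessary (Theorem 3). The case $q=\infty$ confirms their conjecture.
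3. For $q>2$, we give a global rule that involves no unknown quantity and has leading constant one. The main term of the bound of BCG appears only in the remainder, divided by $\log n$ (Theorem 4).

Several ideas are borrowed. The pointwise rule is of Goldenshluger–Lepski type, with empirical Bernstein thresholds as in Reynaud-Bouret and Rivoirard (2010). The global rule modifies the comparison to overfitting of Lacour, Massart and Rivoirard (2017). The lower bounds use the two-point arguments of Lepski (1990) and Brown and Low (1996), and Assouad's hypercube. Truncation and rare large observations are standard tools for heavy-tailed means (see Devroye et al. (2016)). Liu and Gao (2019) found an obstruction to adaptation for contaminated densities that resembles one regime of Theorem 3.

Section 2 sets out the model. Section 3 gives the minimax rates, Section 4 the adaptive procedures, and Section 5 some remarks. Proofs are in Section 6, and auxiliary results in Section 7.

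## 2. Notation and Assumptions

### 2.1. Notation

We write $\|\cdot\|_s$ for the $\mathbb L_s$ norm, $\|\cdot\|=\|\cdot\|_2$, and $\|\cdot\|_J$, $\langle\cdot,\cdot\rangle_J$ for the norm and scalar product of $\mathbb L_2(J)$. For a signed measure $\mu$, $\mu(f)=\int f\,d\mu$ and $\|\mu\|_1$ is the total variation. A density is identified with its measure. We set $K_h=K(\cdot/h)/h$ and
$$\varepsilon=\frac{\log n}{n}.$$
The conjugate exponent of $q\in(1,\infty]$ is $q'=q/(q-1)$, with $\infty'=1$.

The constants in $\lesssim$ and $\asymp$ may depend on the fixed quantities in the assumptions below and on the exponent $r$ of Section 4.1, but not on $n$, $h$ or the particular law. All results hold for $n\ge n_0$, where $n_0$ has the same dependence.

### 2.2. Process assumptions

The process $N^*$ counts the recurrent events and is constant after a terminal time $D$. With $C$ the censoring time, we observe $n$ independent copies of
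$$T=D\wedge C,\qquad \delta=I(D\le C),\qquad N(\cdot)=N^*(\cdot\wedge C).$$
Let $F$ and $G$ be the distribution functions of $D$ and $C$. The intensity $\lambda$ is defined by $\mathbb E[N^*(t)]=\int_0^t\lambda(s)ds$. We work on $[0,\tau]$, and restrict $\lambda$ and all random measures to this interval.

**Assumption 1.**
(i) $C$ is independent of $(N^*,D)$, and $\mathbb P[dN^*(C)\ne0]=\mathbb P[D=C]=0$;
(ii) $1-F(\tau)\ge c_F>0$ and $1-G(\tau)\ge c_G>0$;
(iii) $\lambda\le c_\lambda$ on $[0,\tau]$.

**Assumption 2.** For some $q\in(1,\infty]$ and $M\ge1$, $\mathbb E[N(\tau)^q]\le M^q$. For $q=\infty$ this means $N(\tau)\le M$.

The setting of BCG is $q=\infty$.

### 2.3. Kernel and functional assumptions

**Assumption 3.** For some $\beta,L>0$, with $l$ the largest integer strictly below $\beta$,
$$|\lambda^{(l)}(t)-\lambda^{(l)}(s)|\le L|t-s|^{\beta-l},\qquad s,t\in[0,\tau].$$

We estimate $\lambda$ on a compact interval $J\subset[0,\tau]$ of positive length, or at a point $t_0\in J$. Bandwidths lie in $[1/n,\bar h]$, for a fixed $\bar h\le1$.

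**Assumption 4.**
(i) $K$ is bounded, vanishes outside $[-1,1]$, and $\int K=1$;
(ii) $t-hx\in[0,\tau]$ whenever $t\in J$, $h\le\bar h$ and $K(x)\ne0$;
(iii) when Assumption 3 is in force, $\int x^jK(x)dx=0$ for $1\le j\le l$.

One-sided kernels are allowed, so the whole of $[0,\tau]$ is covered by treating its two halves separately. By Taylor's formula, the bias $b_h=K_h*\lambda-\lambda$ satisfies
$$\sup_J|b_h|\le c_1h^\beta,\qquad c_1=\frac L{l!}\int|x|^\beta|K(x)|dx. \tag{2.1}$$

Let $\mathcal P(\beta,q)$ be the set of laws satisfying Assumptions 1 to 3. Let $\mathcal P_0(q)$ be the set of laws satisfying Assumptions 1 and 2 with $\lambda$ constant on $[0,\tau]$. Thus $\mathcal P_0(q)\subset\mathcal P(\beta,q)$ for every $\beta$.

## 3. The Minimax MSE and MISE

### 3.1. Kernel estimator

Put $w(s)=1/(1-G(s-))$. By independence, $\mathbb E[w(s)dN(s)]=\lambda(s)ds$. Like BCG, we take $\hat w(s)=1/(1-\hat G(s-))$, where
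$$1-\hat G(t)=\prod_{i:T_{(i)}\le t}\Big(1-\frac1{n-i+2}\Big)^{1-\delta_{(i)}}$$
is the estimator of Lo, Mack and Wang (1989). It satisfies $\hat w\le n+1$.

Given an integer $m\ge1$, we keep the first $m$ events of each subject. Set $N_i^{(m)}=N_i\wedge m$ and
$$Y_i(ds)=w(s)dN_i^{(m)}(s),\qquad \hat Y_i(ds)=\hat w(s)dN_i^{(m)}(s),\qquad \hat\lambda_h=\frac1n\sum_{i=1}^nK_h*\hat Y_i .$$
If no subject has more than $m$ events, this is the estimator of BCG. Our global benchmark is the pseudo-estimator that uses all events and the true $G$,
$$\tilde\lambda_h(t)=\frac1n\sum_{i=1}^n\int_0^\tau K_h(t-s)w(s)dN_i(s).$$

### 3.2. Minimax rates

**Theorem 1.** *Let $\beta>0$, $q\in(1,\infty]$ and $p=q\wedge2$, so that $p'=\max(2,q')$. With infima taken over all estimators,*

(a)
$$\inf_{\lambda_n}\sup_{\mathcal P(\beta,q)}\mathbb E\big[(\lambda_n(t_0)-\lambda(t_0))^2\big]\asymp n^{-2\beta/(p'\beta+q')};$$

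(b) *if $p'\ne2+1/\beta$,*
$$\inf_{\lambda_n}\sup_{\mathcal P(\beta,q)}\mathbb E\|\lambda_n-\lambda\|_J^2\asymp n^{-2\beta/(p'\beta+1)}+n^{-(2\beta+1)/(p'(\beta+1))}.$$

*If $p'=2+1/\beta$, the lower bound in* (b) *holds, and the upper bound holds with an extra factor $\log^2n$. The lower bounds remain true when $G$ is known.*

For $q\ge2$ the two rates are $n^{-2\beta/(2\beta+q')}$ and $n^{-2\beta/(2\beta+1)}$. When $\beta=q=2$, for instance, they are $n^{-2/3}$ and $n^{-4/5}$. The difference comes from bursts. Assumption 2 allows the events in one window of length $h$ to arrive in groups of size $h^{-1/(q-1)}$, which multiplies the variance by that factor. It does not allow this in all windows at once.

## 4. Adaptive Estimation of $\lambda$

In this section $\mathcal H_n$ is any nonempty subset of $[1/n,\bar h]$ with at most $n$ elements.

### 4.1. Pointwise bandwidth selection

Define
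$$v(h)=\mathbb E\big[(|K_h|*Y_1)^2(t_0)\big],\qquad \hat v(h)=\frac1n\sum_{i=1}^n(|K_h|*\hat Y_i)^2(t_0),$$
and
$$\hat V(h)=2\sqrt{14\,\hat v(h)\,\varepsilon}+42\,\|K\|_\infty\hat w(\tau)\frac{m\varepsilon}h,$$
$$A(h)=\max_{h'\in\mathcal H_n,\,h'\le h}\big\{|\hat\lambda_{h'}(t_0)-\hat\lambda_h(t_0)|-\hat V(h')-\hat V(h)\big\}_+ .$$
Let $\hat h(t_0)$ minimize $A+\hat V$ over $\mathcal H_n$, and put $\check\lambda(t_0)=\hat\lambda_{\hat h(t_0)}(t_0)$.

**Theorem 2.** *Suppose that Assumptions 1 and 4 hold, and that*
$$\mathbb E[(N(\tau)-m)_+]\le m\varepsilon. \tag{4.1}$$
*Let $B(h)=\max_{h'\in\mathcal H_n,\,h'\le h}|b_{h'}(t_0)|$. Then*
$$\mathbb E\big[(\check\lambda(t_0)-\lambda(t_0))^2\big]\le c\min_{h\in\mathcal H_n}\Big\{B^2(h)+v(h)\varepsilon+\Big(\frac{\|K\|_\infty m\varepsilon}{c_Gh}\Big)^2\Big\}+c'\varepsilon, \tag{4.2}$$
*where $c$ is an absolute constant, and $c'$ and $n_0$ depend only on $c_F$, $c_G$, $c_\lambda$ and $K$.*

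**Remark 1.** If $N(\tau)\le c_\tau$ and $m=c_\tau$, the Cauchy–Schwarz inequality gives $v(h)\le c_\tau\|\lambda\|_\infty\|K\|^2/(c_Gh)$. Multiplied by $\varepsilon$, this is the variance term of BCG up to their numerical constant. It absorbs the third term of (4.2) under their restriction $nh\gtrsim\log n$. We thus recover the bound of their Theorem 2, with remainder $\log n/n$ instead of $\log^{1+a}n/n$. Neither their summability condition on $\mathcal H_n$ nor knowledge of $\|\lambda\|_\infty$ and $c_G$ is needed.

**Example 1.** Suppose that, given $D$ and a frailty $Z$, $N^*$ is Poisson with intensity $Z\phi(t)I(t\le D)$, where $\phi$ is bounded and $Z$ has an exponential moment. The case $Z=1$ is the simulation model of BCG, which their theorems do not cover. Here $v(h)=O(1/h)$ and $N(\tau)$ has an exponential moment, so $m=\lceil\log^2n\rceil$ satisfies (4.1) for large $n$. With a dyadic grid, (4.2) gives the rate $\varepsilon^{2\beta/(2\beta+1)}$. The same $m$ gives this rate for bounded counts with $c_\tau$ unknown.

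For heavier tails, suppose that Assumption 2 is known to hold with an exponent $r$, while the true exponent $q\ge r$ and the smoothness $\beta$ are unknown. Put
$$d=d(\beta,q,r)=\max\{2\beta+q',\ r'(\beta+1)\}.$$

**Theorem 3.** *Let $1<r\le q\le\infty$ and $\beta>0$.*

(a) *Suppose that Assumption 4 holds and that $\mathcal H_n$ contains all $2^{-j}\bar h\ge1/n$, $j\ge0$. With $m=\lceil M\varepsilon^{-1/r}\rceil$,*
$$\sup_{\mathcal P(\beta,q)}\mathbb E\big[(\check\lambda(t_0)-\lambda(t_0))^2\big]\lesssim\varepsilon^{2\beta/d},\qquad \sup_{\mathcal P_0(r)}\mathbb E\big[(\check\lambda(t_0)-\lambda(t_0))^2\big]\lesssim\varepsilon^{\min(1,2/r')}.$$

(b) *Let $\lambda_n$ be any estimator whose maximal MSE over $\mathcal P_0(r)$ is $O(n^{-2\beta/d-\eta})$ for some $\eta>0$. Then*
$$\liminf_{n\to\infty}\ \varepsilon^{-2\beta/d}\sup_{\mathcal P(\beta,q)}\mathbb E\big[(\lambda_n(t_0)-\lambda(t_0))^2\big]>0 .$$

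Since $2\beta/d<\min(1,2/r')$, the estimator $\check\lambda$ meets the condition in (b). Any competitor that improves on its rate over a single class $\mathcal P(\beta,q)$ therefore loses a power of $n$ on constant intensities.

**Remark 2.** We have $d(\beta,q,q)=p'\beta+q'$. Hence, for known $q$, adaptation to $\beta$ costs exactly the replacement of $n$ by $n/\log n$ in Theorem 1(a). For $q=r=\infty$ this is the conjecture of BCG, and our argument then reduces to the classical one for densities. When $r<q$, ignorance of $q$ costs nothing more if and only if $r'(\beta+1)\le2\beta+q'$.

**Remark 3.** Some prior choice such as $m$ is unavoidable. An estimator with the rate of BCG on $\mathcal P(\beta,\infty)$ for all $\beta\in(0,1]$ has no polynomial rate on $\mathcal P_0(r)$ for any finite $r$. Indeed, if it had the rate $n^{-\zeta}$ there, (b) would be contradicted by $q=\infty$ and any $\beta$ so small that $2\beta<\zeta$ and $r'(\beta+1)>2\beta+1$.

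### 4.2. Global bandwidth selection

For the integrated risk, one choice of $m$ serves for all $q>2$. Take $m=\lceil\sqrt n/\log^3n\rceil$ and $\underline h=1/n$, and define
$$\mathrm{Crit}(h)=\|\hat\lambda_h-\hat\lambda_{\underline h}\|_J^2+\frac2{n^2}\sum_{i=1}^n\langle K_h*\hat Y_i,K_{\underline h}*\hat Y_i\rangle_J+\frac1{nh\log n}.$$
Let $\hat h$ minimize $\mathrm{Crit}$ over $\mathcal H_n$, and put $\lambda^*=\hat\lambda_{\hat h}$. The second term includes all pairs of retained events of the same subject, and so accounts for the unknown clustering.

**Theorem 4.** *Under Assumptions 1 to 4 with $q>2$, for all $h\in\mathcal H_n$,*
$$\mathbb E\|\lambda^*-\lambda\|_J^2\le\mathbb E\|\tilde\lambda_h-\lambda\|_J^2+\frac c{\log n}\Big(h^{2\beta}+\frac1{nh}\Big), \tag{4.3}$$
*where $c$ depends only on the fixed quantities in the assumptions.*

Theorem 3 of BCG bounds the risk, for $q=\infty$, by a large multiple of $h^{2\beta}+1/(nh)$. In (4.3) the main term is the exact risk of the pseudo-estimator. That risk is $\lesssim h^{2\beta}+1/(nh)$, so with a dyadic grid $\lambda^*$ attains the minimax rate without knowledge of $\beta$, $L$, $q$ or $M$.

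In the regular case, the best bandwidth has order $n^{-1/(2\beta+1)}$ and its risk has order $n^{-2\beta/(2\beta+1)}$. The ratio of the risk of $\lambda^*$ to this best risk is then at most $1+O(1/\log n)$. By Theorem 1(b), no estimator satisfies (4.3) on a dyadic grid when $q<2$.

## 5. Concluding Remarks

Large bursts affect the two risks differently. Pointwise, every finite moment order has its own rate, and adaptation to that order can have a polynomial cost. Globally, any moment beyond the second gives the classical rate and a selection rule with leading constant one.

We have not treated global adaptation for $q\le2$, nor removed the logarithmic gap at $p'=2+1/\beta$. The numerical constants and the values of $m$ were chosen for the proofs, and would need calibration at practical sample sizes.

## 6. Proofs

### 6.1. A common decomposition

Since $dN^{(m)}\le dN$, the mean measure $\mathbb EY_1$ has a density $\lambda-u$ with
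$$0\le u\le\lambda,\qquad \|u\|_1\le w(\tau)\,\mathbb E[(N(\tau)-m)_+]. \tag{6.1}$$
Put $\bar Y=n^{-1}\sum_iY_i$, $\nu=\bar Y-\mathbb EY_1$ and $\xi=n^{-1}\sum_i(\hat Y_i-Y_i)$. Then
$$\hat\lambda_h-\lambda=b_h+K_h*(\nu+\xi-u). \tag{6.2}$$
On the event $\Omega_n$ of Lemma 1, the density of $\xi$ with respect to $\bar Y$ is bounded in absolute value by $c_0\sqrt\varepsilon\le1/4$. Hence, on $\Omega_n$,
$$|\hat\lambda_h-K_h*\lambda|\le X_h+\eta_n, \tag{6.3}$$
where
$$X_h=|K_h*\nu|+\tfrac14\big||K_h|*\nu\big|+|K_h*u|,\qquad \eta_n=c_0c_\lambda\|K\|_1\sqrt\varepsilon .$$
On exceptional events we use the deterministic bound
$$\|\hat\lambda_h\|_\infty\le2\|K\|_\infty mn^2. \tag{6.4}$$
We also use Young's inequality, which holds for $|K_h|$ as well as $K_h$:
$$\|K_h*\mu\|_s\le h^{1/s-1}\|K\|_s\|\mu\|_1. \tag{6.5}$$

### 6.2. Proof of the upper bounds in Theorem 1

In both parts $m\lesssim n$, so by (6.4) the event $\Omega_n^c$ contributes $O(1/n)$ to the risk.

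(a) Take $m=\lceil Mn^{1/q}\rceil$. By Lemma 2, $\|u\|_1\lesssim n^{-1/q'}$. The same lemma gives $v(h)\lesssim h^{-q'}$ if $q\ge2$, and $v(h)/n\lesssim n^{-2/q'}h^{-2}$ if $q<2$. By (2.1) and (6.3), the MSE of $\hat\lambda_h(t_0)$ is
$$\lesssim h^{2\beta}+n^{-1}h^{-q'}+n^{-2/q'}h^{-2}+\varepsilon .$$
For $h=n^{-1/(p'\beta+q')}$ each term is $\lesssim h^{2\beta}$.

(b) Assumption 2 holds with exponent $p$. Take $m=\lceil Mn^{1/p}\rceil$. For independent centered variables and $1\le s\le2$, $\mathbb E|\sum Z_i|^s\le2\sum\mathbb E|Z_i|^s$ (von Bahr and Esseen (1965)). With (6.5), this gives
$$\mathbb E\|X_h\|_s^s\lesssim h^{1-s}\big(n^{1-s}\mathbb E\|Y_1\|_1^s+\|u\|_1^s\big).$$
By Lemma 2, it follows that
$$\mathbb E\|X_h\|_p^p\lesssim(nh)^{1-p},\qquad \mathbb E\|X_h\|^2\lesssim n^{-2/p'}h^{-1}. \tag{6.6}$$

Let $h_a=n^{-1/(p'\beta+1)}$, $h_b=n^{-1/(p'(\beta+1))}$ and $h_j=2^{-j}\bar h$. Let $j^*$ be the first index with $h_{j^*}\le h_a$. With $[x]_a$ the projection of $x$ on $[-a,a]$, define
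$$\lambda^\circ=\hat\lambda_{\bar h}+\sum_{0\le j<j^*}\big[\hat\lambda_{h_{j+1}}-\hat\lambda_{h_j}\big]_{2c_1h_j^\beta}.$$
Such clipping is a known device for wavelet coefficients (see Schmidt-Hieber (2013)).

By (2.1), the target $(K_{h_{j+1}}-K_{h_j})*\lambda$ of the $j$th summand lies in the clipping interval at every point of $J$. On $\Omega_n$, the error of that summand is therefore at most
$$\min\{4c_1h_j^\beta,\ X_{h_j}+X_{h_{j+1}}\}+2\eta_n .$$
Now use $\min(a,x)^2\le\min(a^{2-p}x^p,x^2)$, (6.6) and Minkowski's inequality:
$$\mathbb E^{1/2}\big[\|\lambda^\circ-\lambda\|_J^2I(\Omega_n)\big]\lesssim h_a^\beta+n^{-1/p'}+\sqrt\varepsilon\log n+\sum_{j<j^*}\sigma(h_j),$$
where
$$\sigma^2(h)=\min\{n^{1-p}h^\alpha,\ n^{-2/p'}h^{-1}\},\qquad \alpha=\beta(2-p)+1-p=(p-1)\{\beta(p'-2)-1\}.$$
The second and third terms of the bound are $\lesssim h_a^\beta$.

The first entry of the minimum equals $h_a^{2\beta}$ at $h=h_a$. Thus the sum is $\lesssim h_a^\beta$ if $\alpha<0$, and $\lesssim h_a^\beta\log n$ if $\alpha=0$. Both entries equal $h_b^{2\beta+1}$ at $h=h_b$. If $\alpha>0$, the summands decrease geometrically on each side of $h_b$, and the sum is $\lesssim h_b^{\beta+1/2}$. This proves the upper bounds.

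### 6.3. Proof of the lower bounds in Theorems 1 and 3

*A family of processes with bursts.* Fix $\varphi\in C^\infty(\mathbb R)$ supported in $[-1,1]$, with $0\le\varphi\le1$ and $\varphi(0)=1$. Given $h\le1$ and points $s_j\in J$ at mutual distance at least $2h$, put
$$g_j(t)=\varphi\Big(\frac{t-s_j}h\Big),\quad t\in[0,\tau],\qquad \gamma_j=\int_0^\tau g_j\le2h .$$
Let $a=\min\{c_\lambda,1/8,1/(4\tau)\}$ and $z=c_2h^\beta$. The constant $c_2\in(0,a]$ is chosen so that
$$\lambda_\omega=a-z\sum_j\omega_jg_j,\qquad \omega_j\in\{0,1\},$$
satisfies Assumption 3 for all $h$ and $\omega$. This is possible because the derivatives of order $l$ and $l+1$ of $\sum_j\omega_jg_j$ are $O(h^{-l})$ and $O(h^{-l-1})$.

Take $y\in\{z,a\}$ and an integer $k\ge1$. Under $Q_\omega$, the variables $C$, $D$ and $N^*$ are independent, $C$ has any fixed law allowed by Assumption 1, and $D$ is uniform on $[\tau+1,\tau+2]$. The subject is of exactly one of the following types.

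- For each $j$, with probability $(y-\omega_jz)\gamma_j/k$, it has $k$ events, at independent times with density $g_j/\gamma_j$.
- With probability $\int_0^\tau(a-y\sum_jg_j)$, it has one event, with density proportional to $a-y\sum_jg_j$ on $[0,\tau]$.
- Otherwise it has no event.

The probability of having an event is at most $a\tau\le1/4$. The intensity is $\lambda_\omega$, and
$$\mathbb E[N(\tau)^s]\le\frac14+k^{s-1}\sum_j(y-\omega_jz)\gamma_j. \tag{6.7}$$

Suppose that $\omega'$ is obtained from $\omega$ by changing $\omega_j$ from 0 to 1. Only the probabilities of two types change, and the law of the data given the type is unchanged. The chi-square divergence for one observation therefore satisfies
$$\chi^2:=\chi^2(Q_{\omega'}\|Q_\omega)\le\Big(\frac{z\gamma_j}k\Big)^2\Big(\frac k{y\gamma_j}+\frac43\Big)\le\frac{4z^2h}{ky}. \tag{6.8}$$
Let $\vartheta$ and $\vartheta'$ be the values under $Q_\omega$ and $Q_{\omega'}$ of a parameter in a Hilbert space. Let $\mathcal R$ and $\mathcal R'$ be the corresponding quadratic risks of an estimator. Take expectations under $Q_{\omega'}^{\otimes n}$ in the triangle inequality, and apply the Cauchy–Schwarz inequality to the likelihood ratio. This gives the bound of Brown–Low type
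$$\|\vartheta'-\vartheta\|\le\sqrt{\mathcal R'}+e^{n\chi^2/2}\sqrt{\mathcal R}. \tag{6.9}$$

*One bump.* Take a single bump centered at $t_0$, and let $1<r\le q$. The intensity is constant under $Q_0$, and the two values of $\lambda(t_0)$ differ by $c_2h^\beta$. We use two choices of $(y,k)$. In each, an infinite exponent gives $k=1$ and so $N(\tau)\le1$.

(I) Let $y=a$ and $k=\lfloor h^{1-q'}\rfloor$. By (6.7), $\mathbb E[N(\tau)^q]\le1/4+2a\le1$ under both laws. By (6.8), $\chi^2\le8c_2^2a^{-1}h^{2\beta+q'}\le h^{2\beta+q'}$.

(II) Let $y=z$ and $k=\lfloor h^{-(\beta+1)(r'-1)}\rfloor$. Under $Q_0$, $\mathbb E[N(\tau)^r]\le1/4+2c_2\le1$. Under $Q_1$ there is no burst, so $N(\tau)\le1$. By (6.8), $\chi^2\le8c_2h^{r'(\beta+1)}\le h^{r'(\beta+1)}$.

Choosing the construction with the larger exponent, we obtain for every $h\le1$
$$Q_0\in\mathcal P_0(r),\qquad Q_1\in\mathcal P(\beta,q),\qquad \chi^2\le h^{d}.$$
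With $r=q$ and $h=n^{-1/d}$, (6.9) gives the lower bound in Theorem 1(a). For Theorem 3(b), take $h=(\eta\varepsilon)^{1/d}$. Then $e^{n\chi^2/2}\le n^{\eta/2}$, and (6.9) yields
$$\sqrt{\mathcal R'}\ge c_2(\eta\varepsilon)^{\beta/d}-O(n^{-\beta/d}).$$
The last term is negligible, which proves Theorem 3(b).

*Many bumps.* Place $\lfloor|J|/(2h)\rfloor$ bumps with supports in $J$. If $q\ge2$, take $y=a$ and $k=1$. If $q<2$, take $y=z$ and $k=\lfloor h^{-\beta(q'-1)}\rfloor$, so that (6.7) gives $\mathbb E[N(\tau)^q]\le1/4+c_2\tau\le1$. In both cases every $Q_\omega$ belongs to $\mathcal P(\beta,q)$, and (6.8) gives $\chi^2\le h^{p'\beta+1}$.

Set $h=h_a$ and apply (6.9) in $\mathbb L_2([s_j-h,s_j+h])$. The risks on this interval under $\omega$ and $\omega'$ have a sum $\gtrsim h_a^{2\beta+1}$. Averaging over $\omega$ and summing over $j$ bounds the minimax MISE below by a multiple of $h_a^{2\beta}$.

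For $q\ge2$ this dominates $h_b^{2\beta+1}$. For $q<2$, construction (II) with $r=q$ and $h=h_b$, together with (6.9) in $\mathbb L_2(J)$, gives the further lower bound of order $h_b^{2\beta+1}$. Theorem 1 is proved.

### 6.4. Proof of Theorem 2

All functions are evaluated at $t_0$. Fix $h$, and put $U_i=|K_h|*Y_i$, $\bar v=n^{-1}\sum_iU_i^2$ and $b=\|K\|_\infty w(\tau)m/h$. Then $|K_h*Y_i|\le U_i\le b$.

Apply Lemma 3 with $x=7\log n$ to $\pm K_h*Y_i$, to $\pm U_i$, and to $-U_i^2\le0$, noting that $\mathbb E[U_1^4]\le b^2v(h)$. With probability at least $1-5n^{-7}$,
$$\max\big\{|K_h*\nu|,\ \big||K_h|*\nu\big|\big\}\le\sqrt{14v(h)\varepsilon}+\tfrac73b\varepsilon,\qquad v(h)\le\bar v+b\sqrt{14v(h)\varepsilon}.$$
The second inequality implies $\sqrt{v(h)}\le\sqrt{\bar v}+b\sqrt{14\varepsilon}$. The maximum is therefore at most
$$\zeta_h:=\sqrt{14\bar v\varepsilon}+21b\varepsilon .$$
By (4.1) and (6.1), $|K_h*u|\le b\varepsilon\le\zeta_h/21$. Hence $X_h\le3\zeta_h/2$.

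Let $\Xi$ be the intersection of $\Omega_n$ with these events for all $h\in\mathcal H_n$. Then $\mathbb P[\Xi^c]\le6n^{-6}$. On $\Omega_n$ we have $3/4\le\hat w/w\le5/4$, so $3\zeta_h/2\le\hat V(h)\le5\zeta_h/2$. Thus (6.3) gives, on $\Xi$ and for all $h\in\mathcal H_n$,
$$|\hat\lambda_h-K_h*\lambda|\le\hat V(h)+\eta_n,\qquad\text{and hence}\qquad A(h)\le2B(h)+2\eta_n .$$
Write $\hat h=\hat h(t_0)$. By the definitions of $A$ and $\hat h$,
$$|\hat\lambda_{\hat h}-\hat\lambda_h|\le A(h\vee\hat h)+\hat V(h)+\hat V(\hat h)\le2A(h)+2\hat V(h).$$
Therefore, on $\Xi$,
$$|\check\lambda-\lambda|\le5B(h)+\tfrac{15}2\zeta_h+5\eta_n .$$
We square and take expectations, using $\mathbb E[\bar v]=v(h)$ and $w(\tau)\le1/c_G$. This gives the right side of (4.2). By (6.4), $\Xi^c$ contributes at most $48\|K\|_\infty^2m^2n^{-2}+12c_\lambda^2n^{-6}$, which is absorbed by the last two terms of (4.2).

### 6.5. Proof of Theorem 3(a)

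Assumption 2 holds with exponent $r$. Condition (4.1) is trivial if $r=\infty$. Otherwise it follows from Lemma 2(i), since $M^rm^{1-r}\le m\varepsilon$. Moreover, $m\varepsilon\lesssim\varepsilon^{1/r'}$.

If $q\ge2$, Lemma 2(ii) gives $v(h)\lesssim h^{-q'}$. If $q<2$, Lemma 2(iii) with exponent $r$ gives $v(h)\varepsilon\lesssim m^{2-r}\varepsilon h^{-2}\lesssim\varepsilon^{2/r'}h^{-2}$. By (4.2), the risk is
$$\lesssim\min_{h\in\mathcal H_n}\big\{B^2(h)+\varepsilon h^{-q'}+\varepsilon^{2/r'}h^{-2}\big\}.$$
On $\mathcal P(\beta,q)$, use $B(h)\le c_1h^\beta$ and a bandwidth within a factor two of $\varepsilon^{1/d}$. On $\mathcal P_0(r)$, use $q=r$, $B=0$ and $h=\bar h$.

### 6.6. Proof of Theorem 4

We may assume $2<q<\infty$, so that $q'<2$. Set
$$\theta=\log^{-3/2}n,\qquad h_*=n^{-1/(2\beta+1)},\qquad \rho=h_*^{2\beta}=\frac1{nh_*},\qquad \Delta_h=\|\hat\lambda_h-\lambda\|_J .$$
Note that $\rho\le h^{2\beta}+1/(nh)$ for every $h$. The choice of $m$ and Lemma 2(i) give
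$$m\sqrt\varepsilon\lesssim\log^{-5/2}n,\qquad \|u\|_1\lesssim n^{-1/2}\log^{-2}n. \tag{6.10}$$
Let $S_h=\sqrt{\varepsilon h^{-q'}}+m\varepsilon/h$. Then
$$\sqrt\varepsilon\,S_h=\frac{\log n}{nh}\big(h^{1-q'/2}+m\sqrt\varepsilon\big)\lesssim\theta\Big(\frac1{nh}+\rho\Big),\qquad \sqrt{h_*}\,S_{h_*}\lesssim\frac{\sqrt\rho}{\log^2n}. \tag{6.11}$$
The first bound is immediate if $h^{1-q'/2}\le\log^{-5/2}n$. Otherwise $1/h$ is at most a power of $\log n$, and $\log n/(nh)\lesssim\theta\rho$. The second bound follows from the same identity at $h=h_*$.

Say that $f$ has *scale $h$* if $\|f\|_\infty\lesssim1/h$ and $\|f\|^2\lesssim1/h$. For a fixed such function, Lemmas 2(ii) and 3 give
$$|\nu(f)|\lesssim S_h\quad\text{with probability at least }1-2n^{-10}. \tag{6.12}$$
The same holds when one subject is left out of the sum defining $\nu$.

Below we use (6.12), and Lemma 4 with $x=10\log n$, at most $O(n^3)$ times in all. Let $\Xi$ be the event on which $\Omega_n$ and all these bounds hold, so that $\mathbb P[\Xi^c]\lesssim n^{-7}$. A first use, with $f=I_{[0,\tau]}$ and $h=1$, gives $\|\bar Y\|_1\lesssim1$ and $\|\xi\|_1\lesssim\sqrt\varepsilon$ on $\Xi$.

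*Step 1: decomposition of the criterion.* Put
$$\Gamma_h(s,s')=\int_JK_h(t-s)K_{\underline h}(t-s')dt .$$
A measure written in place of an argument means integration of that argument. We have $|\Gamma_h|\lesssim1/h$, and the Lebesgue integral of $|\Gamma_h|$ in either variable is at most $\|K\|_1^2$. Hence $\Gamma_h(\mu,\cdot)$ and $\Gamma_h(\cdot,\mu)$ have scale $h$ whenever $\|\mu\|_1\le1$.

Expanding the square and using (6.2), we get
$$\mathrm{Crit}(h)=\Delta_h^2+\Delta_{\underline h}^2-2(R_1+R_2+R_3)(h)+\frac1{nh\log n}, \tag{6.13}$$
where
$$\begin{aligned}
R_1(h)&=\langle\hat\lambda_h-\lambda,\ b_{\underline h}+K_{\underline h}*\xi\rangle_J,\\
R_2(h)&=\langle b_h,\ K_{\underline h}*(\nu-u)\rangle_J,\\
R_3(h)&=\Gamma_h(\nu+\xi-u,\ \nu-u)-n^{-2}\sum_i\Gamma_h(\hat Y_i,\hat Y_i).
\end{aligned}$$

*Step 2: the term $R_1$.* We have $|R_1(h)|\le\theta\Delta_h^2+W/\theta$, with $W=\|b_{\underline h}+K_{\underline h}*\xi\|_J^2$. For every $h\ge1/n$, (6.5) gives
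$$\mathbb E\big[\|K_h*\xi\|^2I(\Omega_n)\big]\lesssim\varepsilon\,\mathbb E\big\||K_h|*\bar Y\big\|^2\lesssim\varepsilon\Big(1+\frac1{nh}\Big)\lesssim\varepsilon. \tag{6.14}$$
Therefore $\mathbb E[WI(\Xi)]\lesssim n^{-2\beta}+\varepsilon\lesssim\theta^2\rho$.

*Step 3: the term $R_2$.* Put $a_h=\|b_h\|_J+\sqrt\rho$. On $J$, $b_h$ satisfies the Hölder condition with constant $(1+\|K\|_1)L$. Lemma 5, applied with interval length $h_*$, gives $\sup_J|b_h|\lesssim a_hh_*^{-1/2}=a_h\sqrt{n\rho}$.

For $h'\in\{h,\underline h\}$, let $f(s)=\int_JK_{h'}(t-s)b_h(t)dt$, so that $\langle b_h,K_{h'}*\mu\rangle_J=\mu(f)$. Then $\|f\|\lesssim a_h$ and $\|f\|_\infty\lesssim a_hh_*^{-1/2}$. Thus $f/(a_h\sqrt{h_*})$ has scale $h_*$. By (6.10)–(6.12), on $\Xi$,
$$|\nu(f)|+|u(f)|\lesssim\frac{a_h\sqrt\rho}{\log^2n},\qquad |\xi(f)|\lesssim a_h\sqrt{\rho\log n}.$$
With $h'=h$, (6.2) yields
$$\|b_h\|_J^2=\langle b_h,\hat\lambda_h-\lambda\rangle_J-(\nu+\xi-u)(f)\lesssim a_h\big(\Delta_h+\sqrt{\rho\log n}\big),$$
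whence $a_h\lesssim\Delta_h+\sqrt{\rho\log n}$. With $h'=\underline h$, we conclude that
$$|R_2(h)|\lesssim\frac{\sqrt\rho\,\big(\Delta_h+\sqrt{\rho\log n}\big)}{\log^2n}\lesssim\theta(\Delta_h^2+\rho).$$

*Step 4: the term $R_3$.* Write $Y_i^0=Y_i-\mathbb EY_1$. We split $R_3$ into four parts and bound each on $\Xi$.

(i) For the terms containing $u$, (6.10) and (6.12) give
$$|\Gamma_h(u,\nu)|+|\Gamma_h(\nu,u)|\lesssim\|u\|_1S_h\lesssim\sqrt\varepsilon S_h,\qquad |\Gamma_h(\xi-u,u)|\lesssim\frac{\sqrt\varepsilon\|u\|_1}h\lesssim\frac\theta{nh}.$$

(ii) Consider $\Gamma_h(\xi,\nu)$. Conditionally on $Y_i$, apply (6.12) without subject $i$ to $\Gamma_h(s,\cdot)$, for each of the at most $m$ atoms $s$ of $Y_i$. The omitted term satisfies $n^{-1}|\Gamma_h(s,Y_i^0)|\lesssim m/(nh)\le S_h$. Hence $|\Gamma_h(s,\nu)|\lesssim S_h$ at every atom of $\bar Y$. These atoms carry $\xi$, so $|\Gamma_h(\xi,\nu)|\lesssim\sqrt\varepsilon S_h$.

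(iii) The off-diagonal part of $\Gamma_h(\nu,\nu)$ is $n^{-2}\sum_{i<j}g(Y_i,Y_j)$, where
$$g(Y_1,Y_2)=\Gamma_h(Y_1^0,Y_2^0)+\Gamma_h(Y_2^0,Y_1^0).$$
This kernel is symmetric, conditionally centered, and $|g|\lesssim m^2/h$. By Lemma 2(ii),
$$\mathbb E[g^2(Y_1,Y_2)\mid Y_1]\lesssim\|Y_1^0\|_1^2h^{-q'}.$$
The right side is $\lesssim m^2h^{-q'}$ and has expectation $\lesssim h^{-q'}$. By Lemma 4, the off-diagonal part is, in absolute value,
$$\lesssim\varepsilon h^{-q'/2}+m\varepsilon^{3/2}h^{-q'/2}+\frac{m^2\varepsilon^2}h\lesssim\sqrt\varepsilon S_h .$$

(iv) Since $\mathbb EY_1$ has a bounded density, $|\Gamma_h(Y_i^0,Y_i^0)-\Gamma_h(Y_i,Y_i)|\lesssim1+\|Y_i\|_1$. On $\Omega_n$, $|\Gamma_h(Y_i,Y_i)-\Gamma_h(\hat Y_i,\hat Y_i)|\lesssim\sqrt\varepsilon\,m\|Y_i\|_1/h$. As $\|\bar Y\|_1\lesssim1$,
$$\frac1{n^2}\sum_i\big|\Gamma_h(Y_i^0,Y_i^0)-\Gamma_h(\hat Y_i,\hat Y_i)\big|\lesssim\frac1n+\frac{m\sqrt\varepsilon}{nh}.$$

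With (6.10) and (6.11), these four bounds give $|R_3(h)|\lesssim\theta\{\rho+1/(nh)\}$.

*Step 5: conclusion.* For some constant $c$, on $\Xi$ and for all $h\in\mathcal H_n$,
$$2|(R_1+R_2+R_3)(h)|\le c\theta\Big(\Delta_h^2+\rho+\frac1{nh}\Big)+\frac{2W}\theta .$$
For large $n$, $c\theta\le1/\log n$, so the last term of (6.13) absorbs $c\theta/(n\hat h)$. The inequality $\mathrm{Crit}(\hat h)\le\mathrm{Crit}(h)$ then gives
$$(1-c\theta)\Delta_{\hat h}^2\le(1+c\theta)\Delta_h^2+\frac2{nh\log n}+2c\theta\rho+\frac{4W}\theta. \tag{6.15}$$

It remains to compare $\hat\lambda_h$ with $\tilde\lambda_h$. Put $\psi(h)=h^{2\beta}+1/(nh)$. The bias–variance decomposition, (6.5) and Lemma 2(i) give $\mathbb E\|\tilde\lambda_h-\lambda\|_J^2\lesssim\psi(h)$ and
$$\mathbb E\|\tilde\lambda_h-K_h*\bar Y\|^2\lesssim\frac{\|u\|_1^2}h+\frac{\mathbb E[(N(\tau)-m)_+^2]}{nh}\lesssim\frac{\theta^2}{nh}.$$
With (6.14), we get $\mathbb E[\|\hat\lambda_h-\tilde\lambda_h\|_J^2I(\Xi)]\lesssim\theta^2\psi(h)$. By Minkowski's inequality,
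$$\mathbb E[\Delta_h^2I(\Xi)]\le\mathbb E\|\tilde\lambda_h-\lambda\|_J^2+O(\theta\psi(h)).$$
Taking expectations in (6.15) over $\Xi$ bounds $\mathbb E[\Delta_{\hat h}^2I(\Xi)]$ by the right side of (4.3). By (6.4), $\Xi^c$ contributes $O(n^{-2})$, which completes the proof.

## 7. Technical Lemmas

**Lemma 1.** *Under Assumption 1, there are $c_0$ and $n_0$, depending only on $c_F$ and $c_G$, such that for $n\ge n_0$ we have $c_0\sqrt\varepsilon\le1/4$ and the event*
$$\Omega_n=\Big\{\sup_{[0,\tau]}|\hat w/w-1|\le c_0\sqrt\varepsilon\Big\}$$
*has probability at least $1-n^{-7}$.*

**Proof.** Lemma 2 of BCG rests on Bitouzé, Laurent and Massart (1999) and involves only the pairs $(T_i,\delta_i)$. It gives, for each $k$, constants $c,c'$ depending on $k,c_F,c_G$ such that
$$\mathbb P\Big[\sup_{[0,\tau]}|\hat G-G|>c\sqrt\varepsilon\Big]\le c'n^{-k}.$$
Take $k=8$ and use $\hat w(s)/w(s)-1=(\hat G-G)(s-)/(1-\hat G(s-))$.

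**Lemma 2.** *Under Assumptions 1 and 2,*

(i) *$\mathbb E[(N(\tau)-m)_+^s]\le M^qm^{s-q}$ for $1\le s\le q<\infty$;*

(ii) *if $q\ge2$, $\|f\|_\infty\le1/h$ and $\|f\|^2\le1/h$, then $\mathbb E[Y_1(|f|)^2]\le c_G^{-2}(c_\lambda M+M^2)h^{-q'}$;*

(iii) *if $q\le2$, then $\mathbb E\|Y_1\|_1^2\le c_G^{-2}M^qm^{2-q}$.*

**Proof.** Parts (i) and (iii) follow from $(x-m)_+^s\le x^qm^{s-q}$ and $(x\wedge m)^2\le x^qm^{2-q}$. For (ii), let $k=Mh^{1-q'}$. Applying the Cauchy–Schwarz inequality on $\{N(\tau)\le k\}$, we get
$$c_G^2\,Y_1(|f|)^2\le k\int_0^\tau f^2dN_1+h^{-2}N_1(\tau)^2I(N_1(\tau)>k).$$
The first term has expectation at most $kc_\lambda/h=c_\lambda Mh^{-q'}$. The second vanishes if $q=\infty$. Otherwise its expectation is at most $h^{-2}M^qk^{2-q}=M^2h^{-q'}$.

The next lemma follows from Theorem 2.10 of Boucheron, Lugosi and Massart (2013).

**Lemma 3** (Bernstein inequality)**.** *If $Z_1,\dots,Z_n$ are i.i.d. and square integrable, and $Z_1\le b$ with $b\ge0$, then for $x>0$,*
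$$\mathbb P\Big[\frac1n\sum_iZ_i-\mathbb E[Z_1]>\sqrt{\frac{2x\,\mathbb E[Z_1^2]}n}+\frac{bx}{3n}\Big]\le e^{-x}.$$

The following is Theorem 3.4 of Houdré and Reynaud-Bouret (2003), with the operator norm bounded by the $\mathbb L_2$ norm; see also Giné, Latała and Zinn (2000).

**Lemma 4.** *Let $Z_1,\dots,Z_n$ be i.i.d. in a standard Borel space. Let $g$ be bounded and symmetric, with $\mathbb E[g(z,Z_1)]=0$ for all $z$. Put $\sigma^2=\mathbb E[g^2(Z_1,Z_2)]$ and $\bar\sigma^2=\sup_z\mathbb E[g^2(z,Z_1)]$. There is an absolute constant $c$ such that, for $x\ge1$,*
$$\mathbb P\Big[\Big|\sum_{i<j}g(Z_i,Z_j)\Big|>c\big(n\sigma x+\sqrt n\,\bar\sigma x^{3/2}+\|g\|_\infty x^2\big)\Big]\le ce^{-x}.$$

**Lemma 5.** *If $g$ satisfies the Hölder condition of Assumption 3 on $J$ with constant $L'$, then for $0<h\le|J|$,*
$$\sup_J|g|\le c_\beta\big(L'h^\beta+h^{-1/2}\|g\|_J\big).$$

**Proof.** Each point of $J$ lies in an interval $J'\subset J$ of length $h$. On $J'$, $g$ is within $L'h^\beta$ of a Taylor polynomial $P$ of degree at most $l$. By rescaling and the equivalence of norms on such polynomials,
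$$\sup_{J'}|P|\le c\,h^{-1/2}\|P\|_{J'}\le c\big(h^{-1/2}\|g\|_J+L'h^\beta\big),$$
with $c$ depending only on $l$. The result follows.

## References

Bitouzé, D., Laurent, B. and Massart, P. (1999). A Dvoretzky-Kiefer-Wolfowitz type inequality for the Kaplan-Meier estimator. *Ann. Inst. H. Poincaré Probab. Statist.* **35**, 735-763.

Bouaziz, O., Comte, F. and Guilloux, A. (2013). Nonparametric estimation of the intensity function of a recurrent event process. *Statist. Sinica* **23**, 635-665.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Breuil, L. and Kaakaï, S. (2025). Nonparametric hazard rate estimation with associated kernels and minimax bandwidth choice. arXiv:2509.24535.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524-2535.

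Chazal, F. and Divol, V. (2018). The density of expected persistence diagrams and its kernel based estimation. arXiv:1802.10457.

Chiang, C.-T., Wang, M.-C. and Huang, C.-Y. (2005). Kernel estimation of rate function for recurrent event data. *Scand. J. Statist.* **32**, 77-91.

Cook, R. J. and Lawless, J. F. (2007). *The Statistical Analysis of Recurrent Events.* Springer, New York.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44**, 2695-2725.

Ghosh, D. and Lin, D. Y. (2000). Nonparametric analysis of recurrent events and death. *Biometrics* **56**, 554-562.

Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 13-38. Birkhäuser, Boston.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39**, 1608-1632.

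Guilloux, A., Lemler, S. and Taupin, M.-L. (2016). Adaptive kernel estimation of the baseline function in the Cox model with high-dimensional covariates. *J. Multivariate Anal.* **148**, 141-159.

Houdré, C. and Reynaud-Bouret, P. (2003). Exponential inequalities, with constants, for U-statistics of order two. In *Stochastic Inequalities and Applications*, 55-69. Birkhäuser, Basel.

Kroll, M. (2016). Concentration inequalities for Poisson point processes with application to adaptive intensity estimation. arXiv:1612.07901.

Lacour, C., Massart, P. and Rivoirard, V. (2017). Estimator selection: a new method with applications to kernel density estimation. *Sankhyā A* **79**, 298-335.

Lawless, J. F. and Nadeau, C. (1995). Some simple robust methods for the analysis of recurrent events. *Technometrics* **37**, 158-168.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454-466.

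Liu, H. and Gao, C. (2019). Density estimation with contamination: minimax rates and theory of adaptation. *Electron. J. Statist.* **13**, 3613-3653.

Lo, S. H., Mack, Y. P. and Wang, J. L. (1989). Density and hazard rate estimation for censored data via strong representation of the Kaplan-Meier estimator. *Probab. Theory Related Fields* **80**, 461-473.

Reynaud-Bouret, P. and Rivoirard, V. (2010). Near optimal thresholding estimation of a Poisson intensity on the real line. *Electron. J. Statist.* **4**, 172-238.

Schmidt-Hieber, J. (2013). On an estimator achieving the adaptive rate in nonparametric regression under $L^p$-loss for all $1\le p\le\infty$. arXiv:1303.3118.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36**, 299-303.
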